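\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}

\title[Failure of the Sobolev Exponent]{Failure of the Sobolev Exponent in the Wasserstein Stability of the $k$-Plane Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{44A12, 49Q22}
\keywords{$k$-plane transform, stability estimates, max-sliced Wasserstein distance, H\"older exponent}

\begin{document}

\begin{abstract}
Let $2\le k\le d-2$, and let $MSW_2$ be the largest $2$-Wasserstein distance between the projections of two measures along a $k$-plane. We ask for which $q$ the estimate $W_2\le C\,MSW_2^{\,q}$ holds on the unit ball of $\R^d$. The $k$-plane transform gains $k/2$ derivatives, which suggests $q=2/(k+2)$. This is the optimal exponent for densities bounded above and below.

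We prove that it fails without the upper bound whenever $d>k^2$ or $d=k+2$. For planar projections ($d=k+2$), one must have $q\le 2d/(d^2+1)$. In the limit $d\to\infty$, our examples force $2/q\ge k+3-2^{1-k/5}$. Since $2/q=k+3$ is always admissible, this locates the high-dimensional value of $2/q$ up to an error exponentially small in $k$. The examples combine thin oscillating plates with a background measure concentrated near flags of affine subspaces. The exact exponent is not determined.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For $\alpha$ in the Grassmannian $G_{k,d}$, the $k$-plane transform of a function $f$ on $\R^d$ in the direction $\alpha$ is
$$
P_\alpha f(y)=\int_\alpha f(y+x)\,dx,\qquad y\in\alpha^\perp .
$$
For a measure $\mu$, we let $P_\alpha\mu$ be its image under the orthogonal projection $\pi_{\alpha^\perp}$. The projections have dimension $m:=d-k$. The worst transport error in these data is the max-sliced, or projection robust \cite{PC}, distance
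$$
MSW_2(\mu,\nu)=\sup_{\alpha\in G_{k,d}}W_2(P_\alpha\mu,P_\alpha\nu).
$$
Terzioglu and Murray proved that it controls a power of $W_2$.

\begin{thm}[\cite{TM}, Theorem 5.2]\label{t:TM}
Given $\rho,M>0$, there are $c>0$ and $0<q\le1/2$, depending on $k,d,\rho,M$, such that
$$
c\,W_2(\mu,\nu)^{1/q}\le MSW_2(\mu,\nu)\le W_2(\mu,\nu)
$$
for all centered probability measures whose moments of order $2+\rho$ are at most $M$.
\end{thm}

They leave open whether their comparisons can be sharpened. Let $q_*(d,k)$ be the supremum of the exponents $q$ for which $W_2\le C\,MSW_2^{\,q}$ holds for all pairs of probability measures on the unit ball $B^d$ with equal barycenters. After a translation and a fixed dilation, such pairs satisfy the hypotheses of Theorem \ref{t:TM}. Hence every exponent in that theorem is at most $q_*(d,k)$, whatever $\rho$ and $M$ are.

There is a natural candidate for $q_*$. For densities bounded above and below, $W_2$ is equivalent to an $H^{-1}$ norm, and the transform gains $k/2$ derivatives. These two facts underlie \cite[Theorem 6.2]{TM}. Together with interpolation they give the exponent $2/(k+2)$, which we call the \emph{Sobolev exponent}. For $m=1$, Sobolev comparisons of this kind are due to Park and Slep\v cev \cite{PS}.

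The case $m=1$ is now understood. Improving on Hahn and Quinto \cite{HQ}, Bobkov and G\"otze \cite{BG} obtained the exponent $2/(d+2)$ for $W_1$, and Niles-Weed and Shkrob \cite{NS} proved that it is optimal. Zighem \cite{Z} treated all $W_p$ with $p<\infty$. In particular, $q_*(d,d-1)=2/(d+2)$. For higher-dimensional projections, Carlier, Figalli, M\'erigot and Wang \cite{CFMW} studied the averaged sliced $W_1$ distance. We know of no earlier example with $m\ge2$ and $k\ge2$ that rules out the Sobolev exponent for $MSW_2$.

From now on, $2\le k\le d-2$. We prove the following.

\begin{enumerate}
\item If $d>k^2$, then (Theorem \ref{t:flags})
$$
\frac{2}{q_*(d,k)}\ge k+2+\frac{d-k^2}{(1+\beta_k)(d-1)+2k+2},
\qquad \beta_k:=2\min\{k^{-1},2^{-k/5}\}.
$$

\item If $d=k+2$, so that the projections are planar, then (Theorem \ref{t:planar})
$$
\frac{2}{q_*(d,k)}\ge k+2+\frac1d .
$$
In both cases the examples have densities bounded below, and they remain examples if $W_2(\mu,\nu)$ is replaced by the smaller distance $W_1(\mu,\nu)$.

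\item The first bound is close to the best possible in high dimensions (Corollary \ref{c:final}):
$$
k+3-\beta_k\le\liminf_{d\to\infty}\frac2{q_*(d,k)}\le\limsup_{d\to\infty}\frac2{q_*(d,k)}\le k+3 .
$$
The last inequality is a short consequence of \cite{Z}, included to measure the strength of the examples. It also follows that the value $q=1/2$ allowed in Theorem \ref{t:TM} is unattainable for every $k\ge2$.
\end{enumerate}

The mechanism is that a perturbation is cheap to transport where the background is heavy. Our perturbation is a sum of thin plates, each oscillating in its normal direction. A plate is detected only by $k$-planes lying almost inside its hyperplane. We place background mass where these planes must pass.

Plates with vanishing moments come from \cite{CFMW}, and their random superposition from \cite{NS}. For $m=1$, the idea of placing heavy mass at the common point of a fan of wave fronts is Zighem's \cite[Section 4.1]{Z}. When $m\ge2$, most $k$-planes in a hyperplane miss a given point, so we replace the point by an affine subspace. This creates two difficulties. A direction $\alpha$ parallel to the subspace detects many plates at once, and planes nearly parallel to it miss the background. We handle the first by using many small, independently rotated fans. For the second we use elongated fans and a flag of subspaces: a plane that misses one member of the flag is likely to meet the next, which is larger but carries less mass.

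Section \ref{s:plate} analyzes one plate, and Section \ref{s:random} turns a finite family of plates into a pair of measures. Sections \ref{s:flags} and \ref{s:planar} contain the two constructions. Section \ref{s:positive} proves the complementary stability estimates.

\section{The $k$-plane transform of a thin plate}\label{s:plate}

Fix $0<\eta<1/2$, let $\delta>0$ be small, and put $H=\delta^{-\eta}$. The constants in $\lesssim$ and $\simeq$ may depend on $d$ and $\eta$, but not on $\delta$ or on the widths below. Write
$$
x=(x_0,x'),\qquad x'=(x_1,\dots,x_{d-1}),\qquad x_{\le a}=(x_0,\dots,x_a),
$$
and let $e_0,\dots,e_{d-1}$ be the standard basis. Fix an integer $n$ with $\eta(2n-k-2)\ge k$, and nonzero real functions $\varphi\in C_c^\infty(-1,1)$ and $\chi\in C_c^\infty(1,2)$.

\begin{defn}
The \emph{plate} with widths $\delta\le t_1\le\dots\le t_{d-1}\le1$, and its \emph{profile}, are
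$$
T=[-\delta,\delta]\times\prod_{i=1}^{d-1}[t_i,2t_i],
\qquad
g(x)=\varphi^{(n)}(x_0/\delta)\prod_{i=1}^{d-1}\chi(x_i/t_i).
$$
We also put $Q=\prod_{i=1}^{d-1}[-t_i,t_i]$.
\end{defn}

Let $\alpha\in G_{k,d}$ be uniformly distributed. Almost surely it is a graph,
$$
\alpha=\{(b\cdot y,y):y\in\sigma\},\qquad \sigma\in G_{k,d-1},\quad b\in\sigma .
$$
By rotation invariance, $\sigma$ is uniform and, given $\sigma$, the law of $b$ is radial. The quantity $|b|^2/(1+|b|^2)=|\pi_\alpha e_0|^2$ has the beta distribution with parameters $k/2$ and $m/2$. Hence $b$ has the bounded conditional density $c(1+|b|^2)^{-d/2}$. We write $\E_b$ for expectation given $\sigma$, and set
$$
E=\sigma\cap Q,\qquad \Theta=1+\delta^{-1}\max_{y\in E}|b\cdot y|,\qquad J=\sqrt{1+|b|^2}.
$$
Surface measure on $\alpha$ is $J\,dy$. Since $E$ contains the ball of radius $\delta$ in $\sigma$, we have $J\le\Theta$.

We will use a consequence of Brunn's theorem. If $F$ is a symmetric convex body and $\lambda$ is a linear functional with $|\lambda|\le A$ on $F$, then
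\begin{equation}\label{e:brunn}
|F\cap\{|\lambda|\le s\}|\ge (s/A)\,|F|,\qquad 0<s\le A .
\end{equation}
Indeed, the volume of the section $F\cap\{\lambda=u\}$ is even in $u$ and nonincreasing in $|u|$.

\begin{lemma}\label{l:plate}
\begin{enumerate}
\item[(i)] For any $\alpha$ and any $Y\in\alpha$ with $Y'\in Q$,
$$|P_\alpha g|\lesssim(1+|Y_0|/\delta)^{-n}P_\alpha\one_T .$$
In particular, $|P_\alpha g|\lesssim\Theta^{-n}P_\alpha\one_T$.
\item[(ii)] We have $P_\alpha\one_T\le J|E|$, $\ |E|\gtrsim t_1\cdots t_k$, and $\ \E_b\Theta^{-k-1}\lesssim\delta^k/|E|$.
\item[(iii)] For every $\sigma$,
$$
\E_b\|P_\alpha g\|_2^2\lesssim\delta^k|T|,\qquad
\E_b\bigl[\one_{\{\Theta>H\}}\|P_\alpha g\|_2^2\bigr]\lesssim\delta^{2k}|T| .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The claim is trivial if $|Y_0|\le\delta$. Otherwise, write
$$\varphi^{(n)}(x_0/\delta)=(\delta/Y_0)^n\,\partial_Y^n[\varphi(x_0/\delta)]$$
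and integrate by parts $n$ times along the plane. The derivatives of $\prod_i\chi(x_i/t_i)$ along $Y$ are bounded because $Y'\in Q$.

(ii) If $x\in T$ and $x+(b\cdot y,y)\in T$, then $y\in E$. This gives the first bound. For the second, start from the ball of radius $t_k$ in $\sigma$ and impose $|y_i|\le t_i$ for $i<k$, using \eqref{e:brunn} each time. The resulting set lies in $E$.

For the third, note that $\{b:\Theta\le s\}\subset s\delta E^\circ$, where $E^\circ$ is the polar body of $E$ in $\sigma$. By John's theorem, $|E^\circ|\lesssim1/|E|$. Now sum over dyadic $s\ge1$.

(iii) Since $\int P_\alpha\one_T=|T|$, parts (i) and (ii) give $\|P_\alpha g\|_2^2\lesssim\Theta^{1-2n}|E||T|$. Apply the third bound in (ii), and note that $H^{-(2n-k-2)}\le\delta^k$.
\end{proof}

For a background density $w\ge0$, the quantity that governs the transport cost is
$$
I(\alpha;g,w)=\int_{\alpha^\perp}\frac{|P_\alpha g|^2}{1+P_\alpha w}\,dy .
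$$
Without a background, its mean is $O(\delta^k|T|)$. We improve this by placing mass near the subspaces $\{x_{\le a}=0\}$. For $1\le a\le k$ and $C_0=6\sqrt d$, let
$$
Z_a=\{|x_{\le a}|\le C_0H\delta,\ \ |x_i|\le C_0t_i\text{ for }i>a\},
\qquad \varrho_a=\one_{Z_a}/|Z_a| .
$$
The density $\varrho_a$ is invariant under the group $O(a+1)$ acting on $x_{\le a}$. This will allow many plates to share it.

\begin{prop}[A plate and a flag]\label{p:flag}
Let $1\le j\le k$, and suppose that $w\ge\sum_{a=1}^jv_a\varrho_a$ with all $v_a>0$. Put
$$
p_a=\Bigl(\frac{t_a}{t_{a+1}}\Bigr)^{k+1-a},\qquad
K_a=\frac{v_a}{\delta\,t_{k+1}\cdots t_{d-1}} .
$$
Then
\begin{equation}\label{e:flag}
\E\, I(\alpha;g,w)\lesssim H^{k+1}\delta^k|T|
\Bigl(p_1+\sum_{a=1}^{j-1}\frac{p_{a+1}}{K_a}+\frac1{K_j}\Bigr).
\end{equation}
\end{prop}

\begin{proof}
Let $\vartheta=t_a/t_{a+1}$. Call $\sigma$ \emph{$a$-good} if $|\pi_\sigma\omega|\ge\vartheta$ for every unit vector $\omega\in\operatorname{span}(e_1,\dots,e_a)$. The sphere of such vectors has a $\vartheta$-net with $O(\vartheta^{1-a})$ points. If $\sigma$ is not $a$-good, one of these points satisfies $|\pi_\sigma\omega|\le2\vartheta$. For a given point, this event has probability $O(\vartheta^k)$. Therefore
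\begin{equation}\label{e:bad}
\mathbb P(\sigma\text{ is not $a$-good})\lesssim p_a .
\end{equation}

Suppose that $\sigma$ is $a$-good and $\Theta\le H$, and let $x\in T$. We bound from below the integral of $w$ over $x+\alpha$. The map $y\mapsto(y_1,\dots,y_a)$ on $\sigma$ has a right inverse of norm at most $1/\vartheta$. So there is $y^0\in\sigma$ with
$$
y^0_i=-x_i\quad(1\le i\le a),\qquad |y^0|\le2\sqrt d\,t_{a+1}.
$$
In particular, $y^0\in2\sqrt d\,E$. Let $E'=\{y\in E:|y_i|\le\delta\text{ for }i\le a\}$. For $y\in y^0+E'$, the point $z=x+(b\cdot y,y)$ satisfies
$$
|z_0|\le(2\sqrt d+1)H\delta,\qquad
|z_i|\le\delta\ \ (1\le i\le a),\qquad
|z_i|\le(2\sqrt d+3)t_i\ \ (i>a).
$$
Thus $z\in Z_a$. By \eqref{e:brunn}, $|E'|\ge|E|\prod_{i=1}^a(\delta/t_i)$. Hence, at the point $\pi_{\alpha^\perp}x$,
$$
P_\alpha w\ge\frac{v_aJ|E'|}{|Z_a|}\gtrsim\frac{v_aJ|E|}{H^{a+1}|T|}
\ge\frac{v_a}{H^{k+1}|T|}\,P_\alpha\one_T .
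$$
Lemma \ref{l:plate}(i) now gives $I\lesssim H^{k+1}\Theta^{-2n}|T|^2/v_a$. By Lemma \ref{l:plate}(ii),
\begin{equation}\label{e:good}
\E_b\bigl[\one_{\{\Theta\le H\}}I\bigr]
\lesssim\frac{H^{k+1}\delta^k|T|^2}{v_a\,t_1\cdots t_k}
\simeq\frac{H^{k+1}\delta^k|T|}{K_a}.
\end{equation}

For each $\sigma$, apply \eqref{e:good} with the largest $a\le j$ for which $\sigma$ is $a$-good. If $a<j$, then $\sigma$ is not $(a+1)$-good, which has probability $O(p_{a+1})$ by \eqref{e:bad}. If there is no such $a$, then $\sigma$ is not $1$-good, and by Lemma \ref{l:plate}(iii) these $\sigma$ contribute $O(p_1\delta^k|T|)$. The event $\Theta>H$ contributes $O(\delta^{2k}|T|)$, which is acceptable because $\delta^k\le p_1$.
\end{proof}

\section{Random superposition of plates}\label{s:random}

Proposition \ref{p:flag} controls an average over $\alpha$, whereas $MSW_2$ is a supremum. We pass from one to the other by taking many independent copies of a small configuration.

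\begin{defn}\label{d:cell}
Let $1\le K\le1/\delta$. A \emph{cell with gain $K$} consists of a plate $T$ with profile $g$, a finite family $\cO$ of orthogonal maps, numbers $\kappa\in[\delta^d,1]$ and $v\in(0,1]$, and a density $w\ge0$ supported in $\{|x|\lesssim1\}$. We require that
\begin{equation}\label{e:cell1}
\kappa\sum_{O\in\cO}\one_{OT}\lesssim1,\qquad
\kappa\,|\cO|\,|T|\simeq v,\qquad \int w\lesssim v,
\end{equation}
and that $\cI(\alpha):=\kappa\sum_{O\in\cO}I(\alpha;g\circ O^{-1},w)$ satisfy
\begin{equation}\label{e:cell2}
\E\,\cI(\alpha)\lesssim v\,H^{k+2}\,\frac{\delta^k}{K},\qquad
\sup_\alpha\cI(\alpha)\lesssim\frac{\delta^k}{K}.
\end{equation}
\end{defn}

\begin{prop}\label{p:random}
Suppose that a cell with gain $K=K(\delta)$ is given for all small $\delta$. Then, for small $\delta$, there are probability measures $\mu,\nu$ on $B^d$, with equal barycenters and with densities $\gtrsim1$ on $B^d$, such that
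$$
W_1(\mu,\nu)\gtrsim\frac{\delta}{H},\qquad
MSW_2(\mu,\nu)^2\lesssim H^{k+3}\,\frac{\delta^{k+2}}{K}.
$$
If $w=0$, the densities may be taken between $(1-\theta)/|B^d|$ and $(1+\theta)/|B^d|$ for any fixed $\theta\in(0,1/2]$. The constants then depend also on $\theta$.
\end{prop}

\begin{proof}
We use two standard tail bounds. If $X_\iota\in[0,A]$ are independent and $\sum\E X_\iota\le A$, then $\E\exp(\sum X_\iota/A)\le e^2$, so
\begin{equation}\label{e:chernoff}
\mathbb P\Bigl(\sum X_\iota\ge sA\Bigr)\le e^{2-s}.
\end{equation}
If $u_\gamma$ are vectors in a Hilbert space and $\epsilon_\gamma$ are independent symmetric signs, then by \cite{Pi}
\begin{equation}\label{e:hoeffding}
\mathbb P\Bigl(\bigl\|\textstyle\sum\epsilon_\gamma u_\gamma\bigr\|^2> s\sum\|u_\gamma\|^2\Bigr)\le2e^{-s/2}.
\end{equation}
Put $\Lambda=\log(1/\delta)$, so that $\Lambda^2\lesssim H$.

\emph{Step 1: positions.} Let $N=\lceil1/v\rceil$, and let $S_1,\dots,S_N$ be independent rigid motions. Each is a Haar distributed orthogonal map $R_\iota$ followed by an independent translation, uniform in $B^d$. Put $\bar w=\sum_\iota w\circ S_\iota^{-1}$, so that $\int\bar w\lesssim1$. For $\gamma=(\iota,O)$, define
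$$
T_\gamma=S_\iota OT,\qquad
V_\gamma=\kappa^{1/2}\delta\,\bigl(g\circ(S_\iota O)^{-1}\bigr)\,R_\iota Oe_0,\qquad
h_\gamma=\operatorname{div}V_\gamma .
$$
Then $\int V_\gamma=0$, and
$$
|h_\gamma|+\delta|\nabla h_\gamma|+\delta^2|\nabla^2h_\gamma|\lesssim\kappa^{1/2}\one_{T_\gamma},
\qquad \sum_\gamma\|h_\gamma\|_2^2\simeq N\kappa|\cO||T|\simeq1 .
$$
There are $O(\delta^{-2d})$ indices $\gamma$. Choose a ball $B_*$ of fixed radius, centered at $0$, containing the $1$-neighborhoods of all possible plates $T_\gamma$ and supports of $\bar w$.

Take a $\delta^{2d+2}$-net of $B_*$. Take also a $\delta^{k+2}$-net of $G_{k,d}$, for the operator norm distance between projections. Both have $\delta^{-O(1)}$ points. By \eqref{e:cell1}, for fixed $x$ the variables $\kappa\sum_O\one_{S_\iota OT}(x)$ are bounded and have mean $O(v)$. By \eqref{e:cell2}, for fixed $\alpha$ we may apply \eqref{e:chernoff} to the variables $\cI(R_\iota^{-1}\alpha)$ with $A\simeq H^{k+2}\delta^k/K$. A union bound therefore lets us fix the motions so that, at all net points,
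\begin{equation}\label{e:nets}
\kappa\sum_\gamma\one_{T_\gamma}(x)\lesssim\Lambda,\qquad
\sum_\iota\cI(R_\iota^{-1}\alpha)\lesssim\Lambda H^{k+2}\frac{\delta^k}K .
\end{equation}

\emph{Step 2: signs.} Let $V=\sum\epsilon_\gamma V_\gamma$ and $h=\operatorname{div}V$. At the net points, apply \eqref{e:hoeffding} with $s=C\Lambda$ to $h(x)$, to $\nabla h(x)$, and to $P_\alpha V$. For the last of these, use the Hilbert space of vector fields on $\alpha^\perp$ with weight $1/(1+P_\alpha\bar w)$. Since $\bar w\ge w\circ S_\iota^{-1}$ for each $\iota$, we get from \eqref{e:nets} that, with probability at least $0.99$,
\begin{equation}\label{e:signs}
|h(x)|+\delta|\nabla h(x)|\lesssim\Lambda,\qquad
\int_{\alpha^\perp}\frac{|P_\alpha V|^2}{1+P_\alpha\bar w}\,dy\lesssim H^{k+3}\frac{\delta^{k+2}}K
\end{equation}
at all net points. The first bound extends to all $x$, because $h$ and $\delta\nabla h$ have Lipschitz constants $O(\delta^{-2d-1})$.

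Moreover, $\E\|h\|_2^4\le3(\E\|h\|_2^2)^2$. The Paley--Zygmund inequality gives $\|h\|_2^2\gtrsim1$ with probability at least $1/12$. Fix signs for which this and \eqref{e:signs} both hold.

\emph{Step 3: the measures.} Let $A_*=|B_*|+\int\bar w\simeq1$, and put
$$
\mu=\frac{\one_{B_*}+\bar w}{A_*}\,dx,\qquad \nu=\mu+\frac{c\,h}{A_*\Lambda}\,dx .
$$
Here the constant $c>0$ is so small that $c|h|/\Lambda\le\theta$, where $\theta=1/2$ unless another value is prescribed. These are probability measures with $\nu\ge\mu/2$. Their barycenters agree because $\int xh\,dx=-\int V=0$. Testing against $h$ gives
$$
W_1(\mu,\nu)\ge\frac{\int h\,d(\nu-\mu)}{\|\nabla h\|_\infty}\gtrsim\frac\delta{\Lambda^2}\gtrsim\frac\delta H .
$$

If compactly supported probability densities satisfy $f_1-f_0=\operatorname{div}U$ and $f_1\ge f_0/2$, then the Benamou--Brenier formula \cite{BB}, applied to their linear interpolation, gives $W_2(f_0,f_1)^2\le2\int|U|^2/f_0$. In our case $P_\alpha h=\operatorname{div}(\pi_{\alpha^\perp}P_\alpha V)$. By the choice of $B_*$, the density of $P_\alpha\mu$ is $\gtrsim1+P_\alpha\bar w$ on the support of $P_\alpha V$. So \eqref{e:signs} yields the required bound on $W_2(P_\alpha\mu,P_\alpha\nu)^2$ for $\alpha$ in the net.

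Regarding the projections as measures on $\R^d$, we have $W_2(P_\alpha\mu,P_{\tilde\alpha}\mu)\lesssim\|\pi_\alpha-\pi_{\tilde\alpha}\|$, and likewise for $\nu$. The bound therefore extends to all $\alpha$. Finally, rescale $B_*$ to $B^d$.
\end{proof}

\section{Examples built from flags of subspaces}\label{s:flags}

\begin{thm}\label{t:flags}
Let $k\ge2$ and $d>k^2$, and put
$$
\varepsilon(d,k)=\frac{d-k^2}{(1+\beta_k)(d-1)+2k+2},\qquad \beta_k=2\min\{k^{-1},2^{-k/5}\}.
$$
For every $\zeta>0$ and all sufficiently small $\delta>0$, there are probability measures $\mu,\nu$ on $B^d$, with equal barycenters and with densities bounded below independently of $\delta$, such that
$$
W_1(\mu,\nu)\ge\delta^{1+\zeta},\qquad
MSW_2(\mu,\nu)^2\le\delta^{k+2+\varepsilon(d,k)-\zeta}.
$$
Consequently, $2/q_*(d,k)\ge k+2+\varepsilon(d,k)$.
\end{thm}

\begin{proof}
\emph{Step 1: parameters.} Let $1\le j\le k$ and $D_1\ge\dots\ge D_j=1$ satisfy
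\begin{equation}\label{e:D}
\sum_{i=a}^{j-1}(i+1)D_i\le(k-a)D_{a+1},\qquad1\le a<j .
\end{equation}
These numbers are chosen in Step 4. Define
$$
\beta=\frac{j+1}{kD_1},\qquad
\varepsilon=\frac{d-k^2}{(1+\beta)(d-1)+2k+2},\qquad
K=\delta^{-\varepsilon},\qquad
\ell=\delta^{\frac{k-1+2\varepsilon}{d-1}} .
$$
Then $0<\varepsilon<1$, and a direct computation gives
\begin{equation}\label{e:ell}
\ell^{d-1}=\delta^{k-1}K^{-2},\qquad \ell^{k+1}=\delta K^{1+\beta}.
\end{equation}
Put $\tau=K^{-1/(kD_1)}$ and take the widths
$$
t_i=\ell\quad(i>j),\qquad t_i=\tau^{D_i}t_{i+1}\quad(1\le i\le j).
$$
Since $\sum D_i\le kD_1$, we have $t_1\ge\ell/K\ge\delta$ by \eqref{e:ell}. We also write $t_0=\delta$.

\emph{Step 2: the cell.} For $1\le a\le j$, let $\Omega_a$ be a maximal $(t_{a-1}/t_a)$-separated subset of the unit sphere of $\operatorname{span}(e_0,\dots,e_a)$. Thus $|\Omega_a|\simeq(t_a/t_{a-1})^a$. For each $\omega\in\Omega_a$, choose $O^a_\omega\in O(a+1)$ with $O^a_\omega e_a=\omega$. Let $\cO$ be the family of products
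$$
O^j_{\omega_j}\cdots O^1_{\omega_1},\qquad \omega_a\in\Omega_a,
$$
and let $\kappa=1$.

The plates $OT$ have bounded overlap, by induction on the number of factors. Indeed, all images of $T$ under $O(a)$ lie in the set
$$\{|x_{\le a-1}|\le2\sqrt d\,t_{a-1},\ \ x_a\ge t_a\}.$$
On this set, the direction of $x_{\le a}$ is within $O(t_{a-1}/t_a)$ of $e_a$. So its images under the maps $O^a_\omega$ have bounded overlap.

Let $v_a=t_a^{a+1}\prod_{i>a}t_i$ and $v=v_j$. Telescoping gives $|\Omega_1|\cdots|\Omega_a|\,|T|\simeq v_a$. Define
$$
w=\sum_{a=1}^j\ \sum_{\omega_{a+1},\dots,\omega_j}v_a\,\varrho_a\circ\bigl(O^j_{\omega_j}\cdots O^{a+1}_{\omega_{a+1}}\bigr)^{-1},
$$
where the inner sum for $a=j$ is the single term $v_j\varrho_j$. Each value of $a$ contributes mass $\simeq v$, so \eqref{e:cell1} holds. Since $\varrho_a$ is $O(a+1)$-invariant,
\begin{equation}\label{e:share}
w\circ O\ge\sum_{a=1}^jv_a\varrho_a\qquad\text{for every }O\in\cO .
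\end{equation}

\emph{Step 3: the gain.} We have $v=\ell^d\tau^{j+1}=\ell^dK^{-\beta}$ and $v_i/v_{i+1}=\tau^{(i+1)D_i}$. In the notation of Proposition \ref{p:flag}, \eqref{e:ell} and \eqref{e:D} give
$$
K_j=\frac{v}{\delta\ell^{m-1}}=K,\qquad
K_a=K\,\tau^{\sum_{i=a}^{j-1}(i+1)D_i}\ge Kp_{a+1}\quad(a<j),\qquad
p_1=\tau^{kD_1}=\frac1K .
$$
So the bracket in \eqref{e:flag} is $O(1/K)$. By \eqref{e:share} and the rotation invariance of the law of $\alpha$, that estimate applies to every plate of the cell. Summing over $\cO$ proves the first bound in \eqref{e:cell2}.

Each plate has diameter $O(\ell)$. Hence, for every $\alpha$,
$$
\cI(\alpha)\lesssim\sum_{O\in\cO}\|P_\alpha\one_{OT}\|_2^2\lesssim\ell^kv
=\ell^{d-1}\,\ell^{k+1}K^{-\beta}=\frac{\delta^k}K .
$$
We have thus constructed a cell with gain $K=\delta^{-\varepsilon}$.

\emph{Step 4: choice of the flag.} For $j=1$, condition \eqref{e:D} is empty and $\beta=2/k$. This equals $\beta_k$ when $2\le k\le7$.

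For $k\ge8$, we may also take $j=\lfloor(k-3)/5\rfloor$ and $D_i=2^{j-i}$. If $a<j$, then $5a+8\le k$, so
$$
\sum_{i=a}^{j-1}(i+1)2^{j-i}\le(2a+4)2^{j-a}=(4a+8)D_{a+1}\le(k-a)D_{a+1}.
$$
Thus \eqref{e:D} holds. Since $j+1\le k/4$ and $j\ge(k-7)/5$, this choice has
$$\beta=\frac{j+1}{k}\,2^{1-j}\le2^{-1-j}\le2^{1-k/5}.$$

In all cases we can arrange $\beta\le\beta_k$, and hence $\varepsilon\ge\varepsilon(d,k)$. Proposition \ref{p:random}, with $\eta$ small in terms of $\zeta$, provides the measures. The bound on $q_*$ follows from $W_1\le W_2$, on letting $\delta\to0$ and then $\zeta\to0$.
\end{proof}

\section{Examples for planar projections}\label{s:planar}

When $m=2$, the background can be placed near a line. Since $\alpha$ meets a line in at most one dimension, a fan around it has a much better worst direction. This removes the need for $d$ to be large compared with $k$.

\begin{thm}\label{t:planar}
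Let $k\ge2$ and $d=k+2$. The conclusion of Theorem \ref{t:flags} holds with $1/d$ in place of $\varepsilon(d,k)$. In particular,
$$
q_*(d,d-2)\le\frac{2d}{d^2+1}.
$$
\end{thm}

\begin{proof}
Take all widths equal to $t=\delta^{1/d}$, and let $K=1/t=t^{k+1}/\delta$. By Proposition \ref{p:random}, it suffices to construct a cell with gain $K$.

\emph{Step 1: the cell.} Let $\Omega$ be a maximal $(\delta/t)$-separated subset of the unit sphere of $e_{k+1}^\perp$. For each $\omega\in\Omega$, choose $O_\omega\in O(k+1)$ with $O_\omega e_0=\omega$. Let $\cO$ consist of these maps, and put $\kappa=(\delta/t)^{k-1}$ and $v=t^d$.

If $x\in O_\omega T$, then $|x_{\le k}|\ge t$ and $|x\cdot\omega|\le\delta$. For a given $x$, this holds for $O((t/\delta)^{k-1})$ values of $\omega$. Also, $|\Omega|\simeq(t/\delta)^k$. For dyadic $r$ with $1\le r\le2/t$, let
$$
Z^r=\{|x_{\le k}|\le C_0Hr\delta,\ \ |x_{k+1}|\le C_0rt\},
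\qquad\text{and put}\qquad
w=\frac v{\log(1/\delta)}\sum_r\frac{\one_{Z^r}}{|Z^r|}.
$$
Then $w$ is $O(k+1)$-invariant and supported in a fixed ball, and \eqref{e:cell1} holds.

\emph{Step 2: the mean.} By invariance, it is enough to consider the plate $T$. Here $\sigma$ is a hyperplane in $\R^{k+1}$. Let $\vartheta$ be the absolute value of the last coordinate of its unit normal, so that $\mathbb P(\vartheta\le s)\lesssim s$. The map $\Pi y=(y_1,\dots,y_k)$, restricted to $\sigma$, has Jacobian $\vartheta$ and an inverse of norm $1/\vartheta$.

Suppose that $\vartheta\ge t$ and $\Theta\le H$. Then $|b|\le H\delta/t$. Choose the dyadic $r$ with $1/\vartheta\le r<2/\vartheta$. Given $x\in T$, consider the vectors $y\in\sigma$ with $|\Pi(x'+y)|\le r\delta$. They form a set of volume $\simeq r(r\delta)^k$. Since $r\delta\le2t$, they satisfy $|y|\le(2\sqrt k+2)rt$, and therefore $x+(b\cdot y,y)\in Z^r$. Hence, on the support of $P_\alpha g$,
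$$
P_\alpha w\gtrsim\frac{t^{k+2}}{\log(1/\delta)}\cdot\frac{r(r\delta)^k}{(Hr\delta)^{k+1}\,rt}
\simeq\frac{K\vartheta}{H^{k+1}\log(1/\delta)} .
$$
When $\vartheta<t$ or $\Theta>H$, we discard $w$. Lemma \ref{l:plate}(iii) then gives
$$
\E\,I(\alpha;g,w)\lesssim\delta^k|T|\Bigl(\frac{H^{k+1}\log(1/\delta)}{K}\,\E\frac{\one_{\{\vartheta\ge t\}}}\vartheta+t+\delta^k\Bigr)
\lesssim\frac{H^{k+2}\delta^k|T|}{K},
$$
because the remaining expectation is $O(\log(1/\delta))$. Multiplying by $\kappa|\cO|$ proves the first bound in \eqref{e:cell2}.

\emph{Step 3: the supremum.} Every $\alpha$ contains a $(k-1)$-dimensional subspace $\alpha_0$ of $e_{k+1}^\perp$. Lemma \ref{l:plate}(i), applied with a vector of length $t$ in $O_\omega^{-1}\alpha_0$, gives
$$
\|P_\alpha(g\circ O_\omega^{-1})\|_2^2\lesssim\bigl(1+t|\pi_{\alpha_0}\omega|/\delta\bigr)^{-2n}\,t^k|T| .
$$
The equation $\pi_{\alpha_0}\omega=0$ defines a great circle. So, for $s\ge1$, at most $O(s^{k-1}t/\delta)$ points of $\Omega$ satisfy $|\pi_{\alpha_0}\omega|\le s\delta/t$. Summing over dyadic $s$,
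$$
\cI(\alpha)\lesssim\kappa\,\frac t\delta\,t^k|T|\simeq\delta^{k-1}t^{k+3}=\frac{\delta^k}K .
$$
This is the second bound in \eqref{e:cell2}.
\end{proof}

\section{Comparison with H\"older stability estimates}\label{s:positive}

The two estimates of this section follow quickly from known results, and no novelty is claimed for them. The first shows that the unbounded background in our examples is necessary.

\begin{prop}\label{p:bounded}
Let $0<b_0<1/|B^d|<b_1$. For probability measures on $B^d$ with densities between $b_0$ and $b_1$,
$$
W_2(\mu,\nu)\le C(d,b_0,b_1)\,MSW_2(\mu,\nu)^{2/(k+2)}.
$$
No larger exponent is valid on this class, even for pairs with equal barycenters.
\end{prop}

\begin{proof}
Let $f$ be the difference of the densities. We use Peyre's inequalities \cite{Pe}, as in the proof of \cite[Theorem 6.2]{TM}. The lower bound on the densities gives $W_2(\mu,\nu)\le C\|f\|_{\dot H^{-1}}$. The upper bound on the projected densities gives $\|P_\alpha f\|_{\dot H^{-1}}\le CW_2(P_\alpha\mu,P_\alpha\nu)$.

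Square the second inequality and average over $\alpha$. By the Fourier--slice theorem and the identity $\E\int_{\alpha^\perp}F=c\int_{\R^d}F(\xi)|\xi|^{-k}\,d\xi$, we obtain $\|f\|_{\dot H^{-1-k/2}}\le C\,MSW_2(\mu,\nu)$. The estimate follows from
$$\|f\|_{\dot H^{-1}}\le C\|f\|_{\dot H^{-1-k/2}}^{2/(k+2)}\|f\|_2^{k/(k+2)} .$$

For optimality, take a single plate with all widths equal to $\delta$, and let $\kappa=1$, $v=\delta^d$, $w=0$. Then $\cI(\alpha)\lesssim\delta^{d+k}$ for every $\alpha$. This is a cell with gain $1$, and Proposition \ref{p:random} applies.
\end{proof}

The second estimate limits what any background can achieve. It uses Zighem's inequality \cite[Theorem 1.3]{Z}: if $\psi$ is a probability density supported in $B^d$ and $\psi_r=r^{-d}\psi(\cdot/r)$, then probability measures on $B^d$ satisfy
\begin{equation}\label{e:Z}
W_2(\mu,\nu)^2\le50\sum_{i\ge0}4^{-i}\,\|(\mu-\nu)*\psi_{2^{-i}}\|_1 .
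\end{equation}

\begin{prop}\label{p:general}
All probability measures $\mu,\nu$ on $B^d$ satisfy $W_2(\mu,\nu)\le C(d)\,MSW_2(\mu,\nu)^{2/(k+3)}$.
\end{prop}

\begin{proof}
We apply the Plancherel argument of \cite{BG} on slices of dimension $k+1$. Write $x=(u,z)\in\R^{k+1}\times\R^{m-1}$, and take a smooth $\psi(u,z)=\psi^1(u)\psi^2(z)$. Fix $0<r\le1$. Let $F=(\mu-\nu)*\psi_r$, and let $\widetilde F(\xi,z)$ be its Fourier transform in $u$. Then
$$
\widetilde F(\xi,z)=\widehat{\psi^1}(r\xi)\int e^{-i\xi\cdot u}\,\psi^2_r(z-\tilde z)\,d(\mu-\nu)(u,\tilde z).
$$
The integrand depends only on the projection onto $\alpha^\perp=\R\xi\times\R^{m-1}$. It vanishes for $|z-\tilde z|>r$ and has Lipschitz constant $O(r^{1-m}(|\xi|+1/r))$.

Let $\Gamma$ be an optimal coupling of $P_\alpha\mu$ and $P_\alpha\nu$. For $y_1,y_2\in\alpha^\perp$ with last components $z_1,z_2$, put
$$
\Phi_z=r^{1-m}\bigl(\one_{\{|z-z_1|\le r\}}+\one_{\{|z-z_2|\le r\}}\bigr),
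\qquad S(z)=\int\Phi_z\,d\Gamma .
$$
The function $S$ depends only on the $z$-marginals of $\mu$ and $\nu$, so it is independent of $\xi$. Also, $\int S\lesssim1$. By the Cauchy--Schwarz inequality,
$$
|\widetilde F(\xi,z)|^2\lesssim|\widehat{\psi^1}(r\xi)|^2(|\xi|+1/r)^2\,S(z)\int|y_1-y_2|^2\,\Phi_z\,d\Gamma .
$$
Since $F$ is supported in $2B^d$ and vanishes where $S$ does,
$$
\|F\|_1^2\lesssim\iint\frac{|F|^2}{S}\,du\,dz
\simeq\iint\frac{|\widetilde F|^2}{S}\,d\xi\,dz
\lesssim r^{-k-3}MSW_2(\mu,\nu)^2 .
$$
Insert the smaller of this bound and $\|F\|_1\le2$ into \eqref{e:Z}. As $(k+3)/2>2$, the sum is $O(MSW_2^{4/(k+3)})$.
\end{proof}

\begin{corollary}\label{c:final}
For $2\le k\le d-2$ we have $k+2\le2/q_*(d,k)\le k+3$. The first inequality is strict if $d>k^2$ or $d=k+2$, and
$$
\liminf_{d\to\infty}\frac2{q_*(d,k)}\ge k+2+\frac1{1+\beta_k}\ge k+3-\beta_k .
$$
Theorem \ref{t:TM} cannot hold with $q=1/2$ for any $2\le k\le d-1$ and any $\rho,M>0$.
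\end{corollary}

\begin{proof}
The inequalities follow from Propositions \ref{p:bounded} and \ref{p:general} and Theorems \ref{t:flags} and \ref{t:planar}. They give $q_*<1/2$ for $3\le k\le d-2$. They also do so for $k=2$ and all $d\ge4$, since then $d=k+2$ or $d>k^2$. The case $k=d-1\ge2$ is \cite[Theorem 1.1]{Z}. The equal barycenter condition is harmless there, because $MSW_2$ bounds the distance between the barycenters.
\end{proof}

\section{Conclusion}

The Sobolev gain of the $k$-plane transform determines its Wasserstein stability for densities bounded above and below. When $d>k^2$ or $d=k+2$, it no longer does so once the upper bound is dropped. If first $d$ and then $k$ tend to infinity, the excess $2/q_*-(k+2)$ tends to $1$. This is the same excess as for one-dimensional projections, although the projections now retain almost all dimensions.

We have not found the exact value of $q_*(d,k)$ for any $2\le k\le d-2$, and the flags in Theorem \ref{t:flags} were not optimized. We also do not know whether the Sobolev exponent holds in the range $k+3\le d\le k^2$, or whether $q_*(d,k)>2/(k+3)$ whenever $m\ge2$. By Corollary \ref{c:final}, any improvement of the latter kind that is uniform in $d$ must be exponentially small in $k$.

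\end{document}
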